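# Poisoned Training, Perturbed Testing: Optimal Adversarial Robustness with Transduction and Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Palumbo et al. showed that transduction and rejection together give robust error of order $d\log(n)/n$ for classes of VC dimension $d$, whenever their learner returns a hypothesis. For clean training data, optimal rates have since been obtained without transduction. We prove optimal guarantees against a stronger adversary, who perturbs every test input and also replaces any $k$ training examples. If the data is robustly realizable at the attack radius, the minimax error is $\Theta((d+k)/n)$. With rejection, half that radius suffices, and the minimax error becomes $\Theta((d+\min\{dk,\sqrt{kn}\})/n)$. Below half the radius, learning is impossible. We also give agnostic bounds with leading constant one and no logarithmic factors.

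## 1 Introduction

A transductive learner sees the test inputs before labeling them. A learner with rejection may decline to label an input that has been perturbed. Palumbo et al. [PGW+22, Theorem 2] combined the two and bounded the robust error by $(d\log(2n)+\log(1/\delta))/n$ on robustly realizable data. Their guarantee concerns the members of a set of hypotheses, and this set can be empty.

Recent work [Mon26, HS26] achieves error $O((d+\log(1/\delta))/n)$ inductively, provided the training sample is clean. An adversary who controls the test data may control some training data as well. The standard protection is to vote over disjoint blocks of the sample [LF21]. Applied to these learners, it gives error $O(d(k+1)/n)$ with $k$ replaced examples. This is trivial once a $1/d$ fraction of the sample is corrupted, however large $n$ is.

This work shows that transduction removes the factor $d$ from the cost of corruption. Under the assumption of [PGW+22], corrupting an $\eta$ fraction costs $O(\eta)$. With rejection, the assumed radius of robustness can be halved, at a cost of $O(\sqrt\eta)$. Adaptive attacks show that neither cost can be reduced. Earlier work and the ideas we borrow are discussed in Appendix A.

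## 2 Summary of Results

**Preliminary.** Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be nonempty with VC dimension at most $d$, where $d\ge1$. A perturbation set $\mathcal V$ assigns to each $x$ a set $\mathcal V(x)\ni x$. Define
$$\mathrm{OPT}_{\mathcal V}=\inf_{h\in\mathcal H}\Pr_{(x,y)\sim\mathcal D}[\exists z\in\mathcal V(x):h(z)\ne y].$$
We write $\mathcal U$ for the adversary's perturbation set. For norm balls, $\mathcal U^a$ is the ball with $a$ times the radius. The letter $C$ denotes universal constants. We make the usual measurability assumptions, which hold automatically for countable $\mathcal X$.

A training sample $S\sim\mathcal D^n$ and a test sample $\tilde S=(\tilde x_i,\tilde y_i)_{i\le n}\sim\mathcal D^n$ are drawn independently. A *$k$-attack* is a pair $(S',\tilde{\boldsymbol z})$ such that $S'$ differs from $S$ in at most $k$ positions and $\tilde z_i\in\mathcal U(\tilde x_i)$ for all $i$. The replacement inputs and labels are arbitrary.

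The learner $\mathbb A$ receives $(S',\tilde{\boldsymbol z})$ and outputs a distribution $p_i$ over answers for each test position. The acceptable answers $W_i$ are those of [PGW+22]:

- Without rejection, answers lie in $\{\pm1\}$ and $W_i=\{\tilde y_i\}$.
- With rejection, answers lie in $\{\pm1,\perp\}$. Here $W_i=\{\tilde y_i\}$ if $\tilde z_i=\tilde x_i$, and $W_i=\{\tilde y_i,\perp\}$ otherwise.

The worst-case error is the random variable
$$\mathrm{Err}_k(\mathbb A)=\sup_{k\text{-attacks}}\ \frac1n\sum_{i=1}^n\Pr_{a\sim p_i}[a\notin W_i].$$
With rejection we denote it by $\mathrm{Err}^{\rm rej}_k(\mathbb A)$. Thus the adversary knows both samples and the learner, and only the draws from the $p_i$ come after the attack.

**Main Results.** Put $\epsilon=(d+\ln(1/\delta))/n$ and $\epsilon'=(d\ln(2n)+\ln(1/\delta))/n$. Table 1 compares our bounds with earlier ones.

| | Benchmark $\tau$ | Replaced examples | Realizable ($\tau=0$) | Agnostic |
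|---|---|---|---|---|
| [MHS21] | $\mathrm{OPT}_{\mathcal U^2}$ | 0 | $O(\epsilon')$ | $2\tau+O(\sqrt\epsilon)$ |
| [PGW+22]† | $\mathrm{OPT}_{\mathcal U}$ | 0 | $O(\epsilon')$ | $4\tau+O(\sqrt\epsilon)$ |
| [PGW+24]† | $\mathrm{OPT}_{\mathcal U^{2/3}}$ | 0 | $O(\epsilon')$ | $2\tau+O(\sqrt\epsilon)$ |
| [HS26] | $\mathrm{OPT}_{\mathcal U}$ | 0 | $O(\epsilon)$ | $\tau+O(\sqrt{\tau\epsilon}+\epsilon)$ |
| [HS26] with voting | $\mathrm{OPT}_{\mathcal U}$ | $k$ | $O(d(k+1)/n)$ in expectation | – |
| **Theorem 1** | $\mathrm{OPT}_{\mathcal U}$ | $k$ | $O(\epsilon+k/n)$ | $\tau+O(\sqrt{\tau\epsilon}+\epsilon+k/n)$ |
| **Theorem 2** | $\mathrm{OPT}_{\mathcal U^{1/2}}$ | $k$ | $O(\epsilon+\sqrt{k/n})$ | $\tau+O(\sqrt{\tau\epsilon}+\epsilon+\sqrt{k/n})$ |

Table 1: Error bounds. Learners marked † may return nothing.

The theorems of [MHS21, PGW+22] also allow all training inputs to move within $\mathcal U$. Appendix D shows that the learner of Theorem 1 can retain this guarantee up to a constant factor.

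## 3 Theoretical Analysis

We state the results here. Lower bounds are proved in Appendix B and upper bounds in Appendix C.

**Transduction Only.** At the benchmark of [PGW+22], rejection is unnecessary.

**Theorem 1.** *For every $n$, $\delta\in(0,1)$, $\mathcal H$ and $\mathcal U$, there is a learner $\mathbb A$ without rejection with the following property. For every $\mathcal D$, with probability at least $1-\delta$, simultaneously for all $k$,*
$$\mathrm{Err}_k(\mathbb A)\le\mathrm{OPT}_{\mathcal U}+C\left(\sqrt{\mathrm{OPT}_{\mathcal U}\,\epsilon}+\epsilon+\frac kn\right).$$

Compared with [PGW+22], this learner always answers, the factor $\log n$ is gone, and the agnostic constant drops from 4 to 1. The set $\mathcal U$ need not be symmetric or have a square root. For $k=0$ these improvements already follow from [HS26]. The new content is that they survive $k$ arbitrary replacements at an additive cost of $O(k/n)$, without knowledge of $k$.

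**Transduction + Rejection.** Say that $\mathcal V$ *reaches half of* $\mathcal U$ if $\mathcal V(x)\cap\mathcal V(z)\neq\emptyset$ whenever $z\in\mathcal U(x)$. For norm balls, $\mathcal V=\mathcal U^{1/2}$ has this property.

**Theorem 2.** *Suppose that $\mathcal V$ reaches half of $\mathcal U$. For every $n$, $\delta\in(0,1)$, $\mathcal H$ and $0\le k\le n$, there is a learner $\mathbb A$ such that, for every $\mathcal D$, with probability at least $1-\delta$,*
$$\mathrm{Err}^{\rm rej}_k(\mathbb A)\le\mathrm{OPT}_{\mathcal V}+C\left(\sqrt{\mathrm{OPT}_{\mathcal V}\,\epsilon}+\epsilon+\sqrt{\frac kn}\right).$$

The case $k=0$ follows from [HS26] and Tramèr's transformation [Tra21]. For $k=\eta n$, Theorem 2 tolerates a constant corruption rate at half the radius, regardless of $d$.

**Remark.** Both learners can be made deterministic while at most doubling the error. Without rejection, output a most likely label. With rejection, output a label if its probability exceeds $1/2$, and $\perp$ otherwise. A rounded answer is unacceptable only if $p_i$ was unacceptable with probability at least $1/2$. So the realizable bounds require no randomness.

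**Optimality.** Let $\mathcal X$ be the vertex set of a finite graph. Let $\mathcal U$ and $\mathcal V$ be balls of integer radii $r\ge1$ and $\gamma\ge0$. Define
$$\mathcal R=\sup_{\text{graph},\ \mathrm{VC}(\mathcal H)\le d}\ \ \inf_{\mathbb A}\ \sup_{\mathcal D:\ \mathrm{OPT}_{\mathcal V}=0}\mathbb E\,\mathrm{Err}^{\rm rej}_k(\mathbb A).$$

**Theorem 3.** *For $2\le d\le n$ and $0\le k\le n$, up to universal constant factors,*
$$\mathcal R\asymp\begin{cases}(d+k)/n&\text{if }\gamma\ge r,\\[2pt] \big(d+\min\{dk,\sqrt{kn}\}\big)/n&\text{if }r/2\le\gamma<r,\\[2pt] 1&\text{if }\gamma<r/2.\end{cases}$$

Hence the assumption $\mathrm{OPT}_{\mathcal U}=0$ of [PGW+22] is the exact threshold for a cost of corruption that is both linear and independent of $d$. In the middle range, a learner without rejection can be forced to have error $1/2$.

## 4 Defense Methods under Poisoning

One construction gives both defenses. For Theorem 1, set $\mathcal V=\mathcal U$, $\chi=0$ and $K=2$. For Theorem 2, set $\chi=1$ and $K=\max\{2,\lceil\sqrt{n/k}\rceil\}$, with $K=2n$ if $k=0$. Put $\kappa=256(d+\ln(1/\delta))$.

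A classifier $g$ *fails* on $(x,y)$ if $g(z)\ne y$ for some $z\in\mathcal V(x)$. A collection of examples is *realizable* if some $h\in\mathcal H$ fails on none of them.

Given $(S',\tilde{\boldsymbol z})$, the learner finds a largest $G\subseteq[n]$ such that $S'_G$ is realizable. It sets $L=n-|G|$ and takes the least integer $J\ge0$ with $L\le16^J\kappa$.

An *explanation* is any pair $e=(S^e,\tilde S^e)$ of labeled samples of size $n$ with $\tilde z_i\in\mathcal U(\tilde x^e_i)$ for all $i$. It determines acceptable sets $W_i^e$ and a set $\mathrm{Fake}(e)=\{i:S^e_i\ne S'_i\}$, whose size we call $k_e$.

Appendix C.2 defines a score $\Lambda_J(e)\ge0$. It does not depend on $\mathcal D$, and it is small with high probability when the two samples are i.i.d. from one distribution. The learner outputs any $p_1,\dots,p_n$ that satisfy, for **every** explanation $e$,
$$\sum_{i=1}^n\Pr_{a\sim p_i}[a\notin W^e_i]\le L+C_0\Big(4^J\big(\kappa+\Lambda_J(e)\big)+Kk_e\Big)+\frac{32\chi n}{K}.\tag{1}$$

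**Proposition 1.** *There is a universal constant $C_0$ such that (1) has a solution for every $(S',\tilde{\boldsymbol z})$.*

The idea is that any $K$ explanations agree on the training examples that none of them calls fake. A classifier trained on those examples serves all $K$ at once, which limits how much they can disagree about the test labels. The minimax theorem then gives one prediction for all explanations. The construction is information-theoretic, and we make no claim of computational efficiency.

# Supplementary Material

## A Related Work

Robust learnability of VC classes was proved in [MHS19], with bounds that can be exponential in $d$. Linear bounds came first through transduction, at twice the radius [MHS21]. Palumbo et al. added rejection [PGW+22]. Their later version [PGW+24] uses clean training data and assumes $\mathrm{OPT}_{\mathcal U^{2/3}}=0$, but guarantees an output only when $\mathrm{OPT}_{\mathcal U^2}=0$. The optimal inductive realizable rate is due independently to [Mon26] and [HS26]. The latter also obtains the first-order agnostic rate, which [MQZ26] established for ordinary PAC learning.

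Our training corruption is nasty noise [BEK02] with a fixed budget. Its linear lower bound goes back to [KL93]. Voting over disjoint blocks is used in [LF21], and [HKM+22] shows that the resulting order $dk/n$ is optimal when the poisoning targets a single test point. Goldwasser et al. [GKKM20] obtain square-root rates for transduction with rejection under arbitrary test inputs. Their realizable model scores an answer against the target's value at the perturbed input, whereas we score it against the original label.

Several ingredients of our proofs are borrowed:

- Lemma 1 is from [HS26].
- Blanc [Bla26] uses the minimax theorem with a corruption penalty for each candidate target, in a model without test perturbations.
- Comparing two explanations on their common examples is the principle behind resilience [SCV18].
- Learning from a largest realizable subsample follows [DMY16, MHS19].
- Lemma 2 adapts Schapire's majority of three [Sch90] and compression with side information [LW86]. Its use in Step 3 of Appendix C.4 is a PAC-Bayesian change of measure [McA99].
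- Inputs indexed by sets that avoid the target, as in Appendix B.2, appear in the lower bounds of [MHS19, Mon26].

## B Adaptive Attacks against Transduction and Rejection

We prove the lower bounds of Theorem 3. It suffices to use a random distribution and a randomized attack, since a supremum is at least an average.

### B.1 Basic Attacks

**The terms $d/n$ and $k/n$.** Use $d$ isolated vertices and the class of all labelings. Rejection is then always an error.

Give $d-1$ vertices mass $1/(2n)$ each and independent uniform labels. Put the remaining mass on the last vertex, with label $+1$. Each light vertex is absent from $S$ with probability at least $1/2$, and the test inputs reveal nothing about the labels. So $\mathcal R\ge(d-1)/(8n)$.

Alternatively, use one light vertex of mass $k/(2n)$ with a uniform label. With probability at least $1/2$ it occurs at most $k$ times in $S$. The adversary then overwrites its labels by $+1$. So $\mathcal R\ge k/(8n)$.

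**The case $\gamma<r/2$.** Give the ends of a path of length $r$ opposite labels and equal mass. Their $\gamma$-balls are disjoint, so one hypothesis has zero robust risk. Move every test input to the positive end. Answering $+1$ is wrong on the moved inputs, and any other answer is wrong on the unmoved ones. The expected error is $1/2$.

**Rejection is necessary for $\gamma<r$.** Use the ends of a path of length $2r$ and move all test inputs to the midpoint. Without rejection, the expected error is $1/2$.

### B.2 An Attack for $\gamma<r$

Let $k\ge1$, $N=\min\{d,\lfloor\sqrt{n/k}\rfloor\}$ and $p=k/(8n)$. Then $N^2p\le1/8$.

**The problem.** Fix a large $m$. Take a vertex for each element $v\in[m]$, a vertex for each set $A\subseteq[m]$, and a hub $o$. Join $v$ to $A$ when $v\in A$, and join $o$ to every $A$. Replace every edge by a path of length $r$.

For $T\subseteq[m]$ with $|T|=N$, let $h_T$ be negative exactly on the vertices within distance $r-1$ of an element of $T$. The balls of radius $r-1$ around distinct elements are disjoint, and every $h_T$ is constant on each of them. A shattered set must therefore lie in distinct balls, of which at most $N$ can be negative. So the VC dimension is at most $N\le d$.

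The distribution $\mathcal D_T$ puts

- mass $p$ on $(v,-1)$ for each $v\in T$;
- total mass $2Np$ uniformly on the examples $(A,+1)$ with $A\subseteq[m]\setminus T$;
- the remaining mass $1-3Np\ge5/8$ on $(o,+1)$.

The hypothesis $h_T$ is correct on the ball of radius $r-1$ around each of these examples. Hence $\mathrm{OPT}_{\mathcal V}=0$.

**The attack.** Draw $T$ uniformly. Call an element *free* if it belongs neither to $T$ nor to a set occurring in $S$. The adversary picks a uniformly random free element $v^*$, and does nothing if there is none. Put $T^+=T\cup\{v^*\}$. A set $A$ has *type* $v$ if $A\cap T^+=\{v\}$.

Each hub example in $S$ is independently replaced by $(v^*,-1)$ with probability $p/(1-3Np)$. The test inputs are treated independently:

- A set containing $v^*$ is left alone. Every other set is moved to $o$.
- An element $v\in T$ is moved to a uniform set of type $v$.
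- The hub is moved to a uniform set of type $v$ with probability $(N-1)p/(1-3Np)$ for each $v\in T$, and otherwise stays. These probabilities sum to at most $1/5$.

If this calls for more than $k$ replacements, the adversary abandons the attack. We count errors only when it does not.

**An ideal experiment.** Suppose instead that $v^*$ is drawn first, uniformly outside $T$, and the training sets are drawn uniformly from the subsets of $[m]\setminus T^+$. Everything else is unchanged.

Condition on $T$ and on the positions of the $s\le n$ training sets. In the real experiment the number $F$ of free elements is binomial with parameters $m-N$ and $2^{-s}$. The likelihood ratio of the ideal experiment to the real one is $F/\mathbb EF$, which tends to 1 in $L^1$ as $m\to\infty$. So the total variation distance between the experiments tends to zero.

**The error.** Work in the ideal experiment, and consider the attacked data before the budget is checked. Given $T^+$ and $v^*$, the training examples and test inputs are independent, with the following laws:

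- A training example is each element of $T^+$ with probability $p$, a uniform subset of $[m]\setminus T^+$ with probability $2Np$, and otherwise the hub.
- A test input is a uniform set of each type with probability $Np$, and otherwise the hub.

Neither law depends on $v^*$. Thus $v^*$ is uniform on $T^+$ given $T^+$ and the attacked data.

Let $\mathcal L$ be the set of $v\in T^+$ such that $(v,-1)$ occurs at most $k$ times in $S'$. The attack is within budget exactly when $v^*\in\mathcal L$. Consider a test input of type $v\in\mathcal L$.

- Answering $-1$ or $\perp$ is an error within budget if $v^*=v$. This has conditional probability $1/(N+1)$.
- Answering $+1$ is an error within budget if $v^*\in\mathcal L\setminus\{v\}$ and the input came from $v$. This has conditional probability $\frac{|\mathcal L|-1}{N+1}\cdot\frac1N$.

The second probability is at most the first. So the expected error is at least
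$$Np\;\mathbb E\,\frac{|\mathcal L|(|\mathcal L|-1)}{N(N+1)}\ge\frac34Np,$$
because each element lies outside $\mathcal L$ with probability at most $np/k=1/8$. Taking $m$ large gives
$$\mathcal R\ge\frac{Np}2\ge\frac{\min\{dk,\sqrt{kn}\}}{32n}.$$
Together with B.1, this proves all lower bounds in Theorem 3. □

## C Proof Details

We first specify the *answer* of a classifier $g$ at an input $z$. Without rejection it is $g(z)$. With rejection, following [Tra21], it is $y$ if $g\equiv y$ on $\mathcal V(z)$, and $\perp$ if $g$ is not constant there. In both cases:

> $(\ast)$ If $g$ does not fail on $(\tilde x_i,\tilde y_i)$, then its answer at $\tilde z_i$ belongs to $W_i$.

Without rejection this is immediate. With rejection, the answer is $\tilde y_i$ if $\tilde z_i=\tilde x_i$. Otherwise $\mathcal V(\tilde z_i)$ meets $\mathcal V(\tilde x_i)$, so the answer is not $-\tilde y_i$.

### C.1 Classifiers with Short Descriptions

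**Lemma 1** ([HS26], with a weaker constant). *There is a map $\mathrm{BB}$ from finite multisets of examples to classifiers with the following property. Every realizable multiset $T$ has at most $256d$ members $t$, counted with multiplicity, such that $\mathrm{BB}(T-t)$ fails on $t$.*

*Proof.* For every multiset $R$ fix $h_R\in\mathcal H$, chosen to fail on no member of $R$ when this is possible. Let $\mathrm{BB}(T)$ be the majority vote of $h_R$ over the $2^{|T|}$ subcollections $R$ of $T$, with ties going to $+1$.

Let $(x_i,y_i)_{i\le m}$ be the members in question, and let $z_i\in\mathcal V(x_i)$ witness the failures. Draw a uniform subcollection $R$ of $T$. Put $\sigma_i=-1$ if $R$ contains member $i$, and $\sigma_i=1$ otherwise. Given $\sigma_i=-1$, the hypothesis $h_R$ is correct at $z_i$. Given $\sigma_i=1$, it is wrong with probability at least $1/2$. For $m\ge d$, the lemmas of Massart and Sauer give
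$$\frac m4\le\mathbb E\sup_{h\in\mathcal H}\sum_{i\le m}\sigma_i\mathbb 1\{h(z_i)\ne y_i\}\le\sqrt{2md\ln(em/d)}.$$
Hence $m/d\le32\ln(em/d)$, which forces $m<256d$. □

Suppose $T$ contains an independent $\mathrm{Poisson}(\nu_i)$ number of copies of each member $t_i$ of a finite realizable collection. A Poisson variable $N$ of mean $\nu$ satisfies $\mathbb E[N\phi(N-1)]=\nu\,\mathbb E\phi(N)$. So Lemma 1 implies
$$\sum_i\nu_i\Pr[\mathrm{BB}(T)\text{ fails on }t_i]\le\kappa.\tag{2}$$

Let the *seed* $\omega$ consist of six independent *tapes*. Each tape carries, for every index $i\in[n]$, an independent Poisson process of rate 1 on $[0,1]$. Let $O=O(\omega)$ be the set of indices with no arrival on any tape. Each index lies in $O$ with probability $c_0=\exp(-6)$.

**Lemma 2.** *Fix $q\in(0,1]$ and $\lambda\ge1$. To each seed $\omega$, sample $S$ and set $G\subseteq[n]$ with $S_G$ realizable, one can assign*

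- *a classifier $g$ depending only on $(\omega,G,S_G)$;*
- *a finitely supported distribution $P$ on classifiers depending only on $\omega$ and $(S_i)_{i\notin O}$.*

*They satisfy*
$$\mathbb E_\omega\,|\{i\in G:g\text{ fails on }S_i\}|\le\frac{2\kappa}q,\qquad \mathbb E_\omega\ln\frac1{P(g)}\le C\left(\kappa\lambda\ln(1+\lambda)+\frac{q(n-|G|)}\lambda\right).$$

*Proof.* Put $M=n-|G|$. Call an arrival *bad* if its index is outside $G$. We build $g_1,g_2,g_3$ in order. Write $E_s=\{i\in G:g_s\text{ fails on }S_i\}$ and $E_{<s}=\bigcup_{s'<s}E_{s'}$. Round $s$ has three steps.

1. On tape $2s-1$, let $N_s$ count the bad arrivals in $[0,q/\lambda]$. Cut this interval into $2N_s+1$ equal pieces. Keep all arrivals in the pieces that have no bad arrival.
2. On tape $2s$, keep the arrivals in $[0,q]$ whose index is in $E_{<s}$.
3. Let $g_s$ be $\mathrm{BB}$ applied to the examples of the arrivals kept in this round.

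Let $g$ be the majority of $g_1,g_2,g_3$.

**Failures.** The kept pieces have total length at least $q/(2\lambda)$. Condition on the earlier tapes and on all bad arrivals. The multiset of round $s$ is then Poisson, with $\nu_i\ge q/(2\lambda)+q\mathbb 1\{i\in E_{<s}\}$ for $i\in G$. By (2),
$$\mathbb E|E_s|\le2\lambda\kappa/q,\qquad\mathbb E|E_s\cap E_{<s}|\le\kappa/q.$$
If $g$ fails on $S_i$ with $i\in G$, then two of the $g_s$ fail on it. So $i\in E_s\cap E_{<s}$ for $s=2$ or $s=3$. This proves the first bound.

**Description.** Let $P$ be the law of the classifier obtained by replacing steps 1 and 2 with guesses that do not use $G$.

- In step 1, guess the count $N\ge0$ with probability $2^{-N-1}$, and keep each of the $2N+1$ pieces independently with probability $1/2$.
- In step 2, list the arrivals in $[0,q]$ on whose example some earlier classifier fails. Keep each independently with probability $1/(1+\lambda)$.

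This procedure reads only examples with indices outside $O$, and it has finitely many possible outputs.

Along the true run, let $N_s^+$ and $N_s^-$ count the listed arrivals with index inside and outside $G$, respectively. The first group is exactly the group to be kept. The probability of guessing the entire true run gives
$$\ln\frac1{P(g)}\le\sum_{s=1}^3\Big((3N_s+2)\ln2+N_s^+\ln(1+\lambda)+N_s^-/\lambda\Big).$$
Finally, $\mathbb EN_s=qM/\lambda$, $\ \mathbb EN_s^+=q\,\mathbb E|E_{<s}|\le4\lambda\kappa$, and $\mathbb EN_s^-\le qM$. □

### C.2 The Score of an Explanation

Fix an integer $J\ge0$. For the levels $j=0,\dots,J$, set
$$q_j=4^j16^{-J},\qquad\lambda_j=2^j,\qquad m_j=128(j+1),\qquad\theta_j=\tfrac16\,3^j4^{-J}.$$
Given $\omega$ and $S$, let $\Pi_j$ be the law of $m_j$ independent draws from the distribution $P$ of Lemma 2 with parameters $(q_j,\lambda_j)$. For a tuple $\mathbf g$ of $m$ classifiers, define the clipped loss
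$$\ell_{\mathbf g}(t)=\min\Big\{1,\ \frac{16}m\,|\{s:g_s\text{ fails on }t\}|\Big\}.$$
Let $\Pi_{-1}$ be concentrated on the empty tuple, whose loss is zero.

For two tuples $\mathbf g,\mathbf g'$, put $f=\ell_{\mathbf g}-\ell_{\mathbf g'}$ and
$$X_j(\omega,\mathbf g,\mathbf g')=\sum_{i\in O}\Big(\theta_jf(\tilde S_i)-\theta_jf(S_i)-3\theta_j^2f(S_i)^2\Big).$$
The score is defined by
$$Z_j=\mathbb E_\omega\,\mathbb E_{(\mathbf g,\mathbf g')\sim\Pi_j\otimes\Pi_{j-1}}\exp X_j,\qquad\Lambda_J(S,\tilde S)=\ln\Big(1+\sum_{j=0}^J2^{-j-1}Z_j\Big).$$
It is a finite, nonnegative, deterministic function of the two samples, and $\ln Z_j\le\Lambda_J+j+1$.

**Lemma 3.** *For every $\mathcal D$ and every fixed $J$, independent samples $S,\tilde S\sim\mathcal D^n$ satisfy $\mathbb E\exp\Lambda_J(S,\tilde S)\le2$.*

*Proof.* For $|x|\le1/6$,
$$\exp(x)\le1+x+x^2,\qquad\exp(-x-3x^2)\le1-x-x^2.$$
The second inequality follows from $\ln(1-y)\ge-y-y^2$, valid for $|y|\le1/2$, at $y=x+x^2$.

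Condition on $\omega$, $(S_i)_{i\notin O}$, $\mathbf g$ and $\mathbf g'$. This fixes $f$, while the examples $S_i,\tilde S_i$ with $i\in O$ remain i.i.d. Put $c=\mathbb E_{t\sim\mathcal D}[\theta_jf(t)+\theta_j^2f(t)^2]$. Each $i\in O$ contributes a factor of at most $(1+c)(1-c)\le1$ to the conditional mean of $\exp X_j$. Therefore $\mathbb EZ_j\le1$. □

### C.3 A Single Test Point

Fix a test position, and write $W^e$ for its acceptable set under $e$. Let $\mu$ be a finitely supported distribution on explanations. Put $\beta=\min_a\mu\{e:a\notin W^e\}$, the smallest error of a single answer.

**Lemma 4.** *Let $\alpha(e_1,\dots,e_K)$ be an answer that depends symmetrically on $K$ explanations. Put $w_e=\Pr[\alpha(e,e_2,\dots,e_K)\notin W^e]$, where $e_2,\dots,e_K$ are independent draws from $\mu$. Then*
$$\beta\le\mathbb E_{e\sim\mu}\min\{1,8w_e\}+32\chi/K.$$

*Proof.* Call $e$ *served* if $w_e<1/8$. Let $u$ be the mass of the other explanations, and let $x=\mathbb E[w_e\mathbb 1\{e\text{ served}\}]$. The expectation in the statement equals $u+8x$. Put
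$$b=\min_a\mu\{e\text{ served}:a\notin W^e\},$$
so that $\beta\le u+b$.

Suppose $\mathcal E_1,\mathcal E_2$ are families of served explanations with $W^e\cap W^{e'}=\emptyset$ for all $e\in\mathcal E_1$ and $e'\in\mathcal E_2$. Let $N_1,N_2$ count their members among $K$ independent draws. Every answer is unacceptable to all of $\mathcal E_1$ or to all of $\mathcal E_2$. By the symmetry of $\alpha$,
$$Kx=\mathbb E\,|\{s:e_s\text{ served},\ \alpha(e_1,\dots,e_K)\notin W^{e_s}\}|\ge\mathbb E\min\{N_1,N_2\}.\tag{3}$$

*Without rejection* ($K=2$). Since $\beta\le1/2$, we may assume $u\le1/2$. Split the served explanations by their label. The smaller family has mass $b$, and the larger has mass at least $1/4$. By (3), $x\ge\mu(\mathcal E_1)\mu(\mathcal E_2)\ge b/4$, as required.

*With rejection.* We may assume $Kb>32$. The served explanations that do not accept $\perp$ have mass at least $b$. So for some label $y$, the family $\mathcal E_1=\{e\text{ served}:W^e=\{y\}\}$ has mass at least $b/2$. The family $\mathcal E_2=\{e\text{ served}:y\notin W^e\}$ has mass at least $b$. By Chebyshev's inequality, each of $N_1,N_2$ is below $Kb/4$ with probability at most $8/(Kb)<1/4$. Now (3) gives $x\ge b/8$. □

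### C.4 Proof of Proposition 1

Fix the observation, and hence $G$, $L$ and $J$. Let $\mu$ be any finitely supported distribution on explanations. Let $\beta_i$ be the quantity $\beta$ at test position $i$. Let $\bar k$ and $\bar\Lambda$ be the $\mu$-averages of $k_e$ and $\Lambda_J(e)$. Put
$$\Phi=\sum_i\beta_i-\frac{32\chi n}K,\qquad Q=4^J(\kappa+\bar\Lambda)+K\bar k.$$
It suffices to prove
$$\Phi\le L+CQ.\tag{4}$$
Indeed, (4) says that for every $\mu$, some answer vector satisfies the $\mu$-average of (1). Von Neumann's minimax theorem then solves any finite subsystem of (1). The constraints are closed and $(p_1,\dots,p_n)$ ranges over a compact set, so the whole system has a solution.

**Step 1: shared classifiers.** For explanations $e_1,\dots,e_K$, apply Lemma 2 with parameters $(q_j,\lambda_j)$ to the sample $S'$ and the set
$$G\setminus\big(\mathrm{Fake}(e_1)\cup\dots\cup\mathrm{Fake}(e_K)\big).$$
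Call the resulting classifier $g_j^\omega(e_1,\dots,e_K)$. It is symmetric in the explanations. Since $S'$ and $S^{e_1}$ agree on this set, it is also the classifier that Lemma 2 assigns to $S^{e_1}$ and the same set.

Draw $e\sim\mu$ and $\omega$ independently. For each $j$, let $\mathbf g_j$ consist of $m_j$ classifiers $g_j^\omega(e,e_2,\dots,e_K)$, each using fresh draws $e_2,\dots,e_K$ from $\mu$. Write $\ell_j=\ell_{\mathbf g_j}$, with $\mathbf g_{-1}$ empty and $\ell_{-1}=0$. For random variables $Y_i$, define
$$\langle Y_i\rangle=c_0^{-1}\,\mathbb E\sum_{i\in O}Y_i.$$
If the $Y_i$ are deterministic, this is just $\sum_iY_i$.

Let $\psi_m(w)=\mathbb E\min\{1,16\,\mathrm{Bin}(m,w)/m\}$. This is the Bernstein polynomial of a nondecreasing concave function, so it is nondecreasing and concave. Also $\psi_m(0)=0$, and Chernoff's bound gives $\psi_m(1/8)\ge1-\exp(-m/64)$. Hence, with $\xi_j=4^{-j-1}$,
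$$\psi_{m_j}(w)\ge(1-\xi_j)\min\{1,8w\}.$$

Fix $\omega$ and $i$. Apply Lemma 4 with $\alpha$ equal to the answer of $g_j^\omega$ at $\tilde z_i$. Given $e$, the members of $\mathbf g_j$ are i.i.d., and by $(\ast)$ each fails on $\tilde S^e_i$ with probability at least $w_e$. Therefore
$$(1-\xi_j)(\beta_i-32\chi/K)\le\mathbb E[\ell_j(\tilde S_i^e)\mid\omega].$$
The left side does not depend on $\omega$. Summing over $i\in O$ and averaging gives
$$(1-\xi_j)\Phi\le\langle\ell_j(\tilde S^e_i)\rangle.\tag{5}$$

**Step 2: training losses.** For $-1\le j\le J$, define
$$a_j=\big\langle\mathbb 1\{i\notin G\}(1-\ell_j(S^e_i))\big\rangle,\qquad b_j=\big\langle\mathbb 1\{i\in G\}\,\ell_j(S^e_i)\big\rangle,\qquad u_j=16^J4^{-j}\kappa.$$
Then
$$\langle\ell_j(S^e_i)\rangle=L-a_j+b_j,\qquad\big\langle|\ell_j(S_i^e)-\mathbb 1\{i\notin G\}|\big\rangle=a_j+b_j.\tag{6}$$
Note that $a_{-1}=L\le u_0$, $\ b_{-1}=0$ and $u_J=4^J\kappa$.

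Each member of $\mathbf g_j$ uses a set that omits at most $K\bar k$ indices of $G$ on average. By Lemma 2 it fails, on average, on at most $2\kappa/q_j=2u_j$ of the other indices of $G$. So for a universal $C_1\ge1$,
$$b_j\le C_1(u_j+K\bar k).\tag{7}$$

Let $\Pi_j^e$ be the distribution $\Pi_j$ built from $\omega$ and $S^e$, and put $I_j=\mathbb E\ln(1/\Pi^e_j(\mathbf g_j))$. Then $I_{-1}=0$. Lemma 2 and $L\le16^J\kappa$ give
$$I_j\le Cm_j\Big(\kappa2^j(j+1)+2^{-j}q_j(L+K\bar k)\Big)\le C(j+1)^22^j\big(\kappa+16^{-J}K\bar k\big).\tag{8}$$

**Step 3: from training to test.** Let $\Gamma_j=\langle\ell_j(\tilde S^e_i)-\ell_j(S^e_i)\rangle$, so $\Gamma_{-1}=0$. Form $X_j$ from the samples of $e$. A sum of nonnegative terms is at least any one of its terms, so
$$X_j(\omega,\mathbf g_j,\mathbf g_{j-1})\le\ln\mathbb E_{\Pi^e_j\otimes\Pi^e_{j-1}}\exp X_j+\ln\frac1{\Pi_j^e(\mathbf g_j)}+\ln\frac1{\Pi^e_{j-1}(\mathbf g_{j-1})}.$$
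By Jensen's inequality in $\omega$, the first term on the right has mean at most $\bar\Lambda+j+1$.

For $f=\ell_j-\ell_{j-1}$, the bound $f^2\le|f|$ and (6) give $\langle f(S_i^e)^2\rangle\le a_j+b_j+a_{j-1}+b_{j-1}$. Taking expectations and dividing by $c_0\theta_j$, we obtain
$$\Gamma_j-\Gamma_{j-1}\le3\theta_j(a_j+b_j+a_{j-1}+b_{j-1})+\frac{I_j+I_{j-1}+\bar\Lambda+j+1}{c_0\theta_j}.\tag{9}$$

The definitions and (8) give
$$\theta_j(u_j+u_{j-1})\le(3/4)^jQ,\qquad\frac{I_j+I_{j-1}+\bar\Lambda+j+1}{\theta_j}\le C(j+1)^2(2/3)^jQ,\qquad\sum_{j=0}^J\theta_j\le1.\tag{10}$$
The first two bounds are summable in $j$. Summing (9) and using (7), we get for every $0\le t\le J$
$$\Gamma_t\le\sum_{j=0}^t3\theta_j(a_j+a_{j-1})+CQ.\tag{11}$$

**Step 4: choosing a level.** Let $t$ be the first level in $\{0,\dots,J\}$ with $a_t>2(C_1+1)u_t$. If there is none, let $t=J$. For $-1\le j<t$ we have $a_j\le2(C_1+1)u_j$. Since $3\theta_t\le1/2$, (10) and (11) yield
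$$\Gamma_t\le a_t/2+CQ.$$

By (5) and (6), $(1-\xi_t)\Phi\le L-a_t+b_t+\Gamma_t$. Using (7) and $\xi_tL\le u_t$, we conclude that
$$(1-\xi_t)(\Phi-L)\le(C_1+1)u_t-a_t/2+CQ.$$
If the stopping condition holds at $t$, the first two terms on the right have a negative sum. Otherwise $t=J$ and $u_t=4^J\kappa\le Q$. In both cases $1-\xi_t\ge3/4$, and (4) follows. □

### C.5 Agnostic Case: Theorems 1 and 2

Put $\tau=\mathrm{OPT}_{\mathcal V}$. Let $J_0\ge0$ be the least integer with $\tau n\le16^{J_0}\kappa$, and define
$$\Lambda^*=\sup_{J\ge0}\big(\Lambda_J(S,\tilde S)-|J-J_0|\big)\ge0.$$
By Lemma 3, $\mathbb E\exp\Lambda^*\le2\sum_J\exp(-|J-J_0|)\le6$. So with probability at least $1-\delta/2$, we have $\Lambda^*\le\ln(12/\delta)\le\kappa$.

Fix $h\in\mathcal H$ with failure probability at most $\tau+1/n$. By Bernstein's inequality, with probability at least $1-\delta/2$ it fails on at most $\tau n+C(\sqrt{\tau n\kappa}+\kappa)$ members of $S$.

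Both events concern only the clean samples. Assume that they hold, and consider any $k$ and any $k$-attack. Then
$$L\le\tau n+C(\sqrt{\tau n\kappa}+\kappa)+k,\qquad16^J\kappa\le16L+\kappa\le C(\tau n+\kappa+k).$$
It follows that $4^J\kappa\le C(\sqrt{\tau n\kappa}+\kappa+k)$ and $16^J\le C(16^{J_0}+k)$. Hence
$$4^J|J-J_0|\le4^{J+|J-J_0|}\le4^{J_0}+16^J4^{-J_0}\le C(4^{J_0}+k)\le C(\sqrt{\tau n\kappa}+\kappa+k).$$

The true pair $(S,\tilde S)$ is an explanation, with $k_e\le k$ and $\Lambda_J\le\kappa+|J-J_0|$. By (1), the expected number of errors is at most
$$\tau n+C\big(\sqrt{\tau n\kappa}+\kappa+Kk\big)+32\chi n/K.$$
With $K=2$ and $\chi=0$, this is Theorem 1. For Theorem 2, the choice of $K$ gives $Kk+n/K\le C(1+\sqrt{kn})$. □

### C.6 Realizable Case: Upper Bounds in Theorem 3

Take $\delta=1/2$ and $\tau=0$. Then $J_0=0$, and almost surely $L\le k$ for every $k$-attack. Thus $16^J\le1+16k/\kappa$, which gives
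$$4^J\kappa\le C(\kappa+k),\qquad4^J\Lambda_J\le4^J(J+\Lambda^*)\le C(1+k)(1+\Lambda^*).$$
Since $\mathbb E\Lambda^*\le\ln6$, (1) bounds the expected worst-case error by $C(d+Kk+\chi n/K)/n$.

If $\gamma\ge r$, then $\mathrm{OPT}_{\mathcal U}=0$, and the first learner gives $C(d+k)/n$. If $\gamma\ge r/2$, then $\mathcal V$ reaches half of $\mathcal U$, and the second learner gives $C(d+\sqrt{kn})/n$.

It remains to prove the bound $Cd(k+1)/n$ for $\gamma\ge r/2$. This is the voting argument of [LF21], and we may assume $4k+1\le n$. Train $\mathrm{BB}$ on $4k+1$ disjoint blocks of size $\lfloor n/(4k+1)\rfloor$, and output the answers of the majority classifier.

By Lemma 1 and exchangeability, the classifier of an unpoisoned block fails on a fresh example with probability at most $256d(4k+1)/n$. If some $k$-attack makes the majority fail on a test example, then at least $k+1$ of the classifiers trained on the original blocks fail on it. By Markov's inequality, this has probability at most $1024d(4k+1)/n$. Now apply $(\ast)$. Choosing the better of the two learners completes the proof. □

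## D Extension to Perturbed Training Inputs

Theorem 2 of [PGW+22] also permits every training input to be moved to some $z_i\in\mathcal U(x_i)$, with its label unchanged. It gives a guarantee when the following set is nonempty, where $(z_i,y_i)$ are the observed training examples:
$$\Delta=\{h\in\mathcal H:\ h\equiv y_i\text{ on }\mathcal U^{-1}(z_i)\text{ and }h\text{ is constant on }\mathcal U^{-1}(\tilde z_i)\text{ for all }i\}.$$
Here $\mathcal U^{-1}(z)=\{x:z\in\mathcal U(x)\}$. A single learner can have that guarantee together with ours.

**Proposition 2.** *The learner of Theorem 1 can be chosen so that, on the same event of probability at least $1-\delta$, its error is also at most $C\epsilon'$ for all $\boldsymbol z\in\mathcal U(\boldsymbol x)$ and $\tilde{\boldsymbol z}\in\mathcal U(\tilde{\boldsymbol x})$ with $\Delta\ne\emptyset$.*

*Proof.* Let $M(h)$ and $\tilde M(h)$ count the ordinary errors of $h$ on $S$ and $\tilde S$. Put $t=3(d\ln(2n+1)+\ln(2/\delta))$. With probability at least $1-\delta/2$,
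$$\tilde M(h)\le2M(h)+t\quad\text{for all }h\in\mathcal H.$$
To see this, swap each pair $(S_i,\tilde S_i)$ at random. For a fixed error pattern, $\mathbb E\exp((\tilde M-2M)/3)\le1$, because $\exp(1/3)+\exp(-2/3)\le2$. There are at most $(2n+1)^d$ patterns, so Markov's inequality and a union bound apply.

Run the learner of Theorem 1 with parameter $\delta/2$ to obtain $p$, and let $M_p$ be its expected number of errors. If $\Delta\ne\emptyset$, choose $h\in\Delta$. Replace $p$ by the labels $h(\tilde z_i)$ if the expected number of disagreements between them exceeds $2t$. Since $h(\tilde z_i)=h(\tilde x_i)$, these labels make exactly $\tilde M(h)$ errors.

Under a $k$-attack, $M(h)\le k$, so $\tilde M(h)\le2k+t$. A replacement implies $2t<M_p+2k+t$, and then $\tilde M(h)\le M_p+4k$. So Theorem 1 is preserved.

Under perturbation of the training inputs, $M(h)=0$, so $\tilde M(h)\le t$. With or without replacement, the output makes at most $3t$ errors in expectation. □

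**Remark.** The condition $\Delta\ne\emptyset$ cannot simply be dropped. On a circle of length 6, let $\mathcal U$ be the closed balls of radius 1. Consider the uniform distributions on $\{(1,+),(4,-)\}$ and on $\{(5,+),(2,-)\}$. A class of two hypotheses has $\mathrm{OPT}_{\mathcal U}=0$ for both.

Move positive training inputs to 0 and negative ones to 3. Under the first distribution, leave the test inputs alone. Under the second, move 5 to 4 and 2 to 1. The observations have the same law, and every answer is unacceptable in at least one of the two cases. So every learner that always answers has expected error at least $1/2$ in one of them.
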